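# A Short Proof of the Error Bound for Generalized Subspace Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Dupé and Anthoine on *Generalized Subspace Pursuit*, a greedy algorithm that seeks sparse zeros of a non-linear operator on a Hilbert space. All the errors made during an iteration are bounded by one common quantity. The theorem then follows from a one-line thresholding inequality and the identity $1^2+2^2+2^2=3^2$. The argument works under a weaker hypothesis, halves the constant in the bound, and also covers *Generalized CoSaMP*.

**Keywords:** Greedy algorithm; Subspace Pursuit; CoSaMP; sparse zero-finding; Restricted Diagonal Property.

## 1 Introduction

### 1.1 Motivations

Subspace Pursuit (Dai and Milenkovic, 2009) and CoSaMP (Needell and Tropp, 2009) were designed for sparse least squares. Dupé and Anthoine (2017) showed that they keep their guarantees when the gradient of the quadratic loss is replaced by an operator $\mathbf T$ whose sparse increments are nearly diagonal.

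Their main result, Theorem 11, concerns *Generalized Subspace Pursuit* (GSP). Let $\alpha^S\approx0.1397$ be the real root of $t^3+t^2+7t-1$, and let $\rho>0$. If $\rho\mathbf T$ has the *Restricted Diagonal Property* of order $3k$ with constant at most $\alpha^S$, then for every $k$-sparse $x^\star$ the iterates satisfy
$$\|x^N-x^\star\|\le 2^{-N}\|x^0-x^\star\|+12\rho\,\|\mathbf T(x^\star)_{|2k}\|.\tag{1}$$

The original proof uses five lemmas, a chain of substitutions and a cubic inequality. Our goal is to do without them. The proof below also gives more: the threshold rises to $1/6$, and the constant $12$ drops to $6$. A small change lowers the order from $3k$ to $2k$.

### 1.2 State-of-the-art

The usual analyses of these algorithms are sequential: each step is bounded in terms of the previous one, and the bounds are then composed. This is the scheme of Dai and Milenkovic (2009), Needell and Tropp (2009) and Giryes and Elad (2010) for least squares, of Bahmani et al. (2013) for general losses, and of Dupé and Anthoine (2017) for operators. Song et al. (2013), following Foucart, refine it for least squares and reach the rate $1/2$ with restricted isometry constants up to about $0.306$. A second approach tracks the decrease of an objective function (Jain et al., 2011, 2014). It is not available here, since $\mathbf T$ need not be a gradient.

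Several of our ingredients come from earlier work.

- Lemma 6 is the pruning argument of Needell and Tropp (2009). Davenport et al. (2013) also use best approximation to analyze the selection of new directions.
- Foucart (2011) and Song et al. (2013) bound the error on the current support by a fraction of the total error. The latter also split the error orthogonally as we do.
- For Iterative Hard Thresholding, which has a single stage, short proofs from an inequality like Eq. (4) are known; see for example Chen and Maleki (2026).

What we add is a single bound for all the steps, defined from the largest error of the iteration, including the errors still to be estimated. One absorption argument then replaces the composition of bounds. To our knowledge, these algorithms have not been analyzed in this way before.

### 1.3 Problem Formulation

We use the following notation.

- $\mathcal H$ is a real separable Hilbert space, of finite or infinite dimension, with orthonormal basis $(e_i)$. We write $v_i=\langle e_i,v\rangle$.
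- $\operatorname{supp}(v)=\{i: v_i\ne0\}$, and $v$ is *$k$-sparse* if this set has at most $k$ elements.
- For an index set $\mathcal A$, $v_{|\mathcal A}=\sum_{i\in\mathcal A}v_ie_i$, and $\mathcal A^c$ is the complement of $\mathcal A$.
- For an integer $k$, $v_{|k}$ keeps $k$ entries of $v$ of largest modulus, with ties broken arbitrarily. It is a $k$-sparse vector nearest to $v$.

Given $\mathbf T:\mathcal H\to\mathcal H$, one looks for a $k$-sparse vector at which $\mathbf T$ vanishes or is small.

### 1.4 Paper Organization

Sections 2 and 3 recall the algorithms and the hypothesis. Section 4 states the guarantees, and Section 5 proves the main one. Section 6 treats least squares. The appendices contain the variants of the proof and two remarks on the original constants.

## 2 Two Generalized Greedy Algorithms

We say that $z$ *solves on* a finite set $\mathcal A$ if $\operatorname{supp}(z)\subseteq\mathcal A$ and $\mathbf T(z)_{|\mathcal A}=0$. GSP and *Generalized CoSaMP* (GCoSaMP) start from $x^0=0$. They pass from $x=x^N$ to $x^+=x^{N+1}$ as follows.

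| | GSP | GCoSaMP |
|---|---|---|
| Step 1 | $\mathcal G=\operatorname{supp}(\mathbf T(x)_{\vert k})$ | $\mathcal G=\operatorname{supp}(\mathbf T(x)_{\vert 2k})$ |
| Step 2 | $\mathcal S=\mathcal G\cup\operatorname{supp}(x)$ | same |
| Step 3 | $b$ solves on $\mathcal S$ | same |
| Step 4 | $\mathcal T=\operatorname{supp}(b_{\vert k})$ | same |
| Step 5 | $x^+$ solves on $\mathcal T$ | $x^+=b_{\vert k}$ |

In both algorithms $\mathcal T\subseteq\mathcal S$, and every iterate is $k$-sparse. In GSP, $x$ is either $0$ or an output of Step 5. Hence $\mathbf T(x)$ vanishes on $\operatorname{supp}(x)$, so that
$$\mathcal G\cap\operatorname{supp}(x)=\emptyset.\tag{2}$$
The bounds below hold for every iterate, so the stopping rule plays no role.

## 3 The Restricted Diagonal Property

**Definition 1** (Dupé and Anthoine, 2017)**.** *$\mathbf T$ has the* Restricted Diagonal Property *(RDP) of order $s$ with constant $\alpha$ if the following holds. For each set $\mathcal A$ of at most $s$ indices, there is a diagonal operator $\mathbf D_{\mathcal A}$, with diagonal entries of modulus at least $1$, such that*
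$$\|\mathbf T(z)-\mathbf T(z')-\mathbf D_{\mathcal A}(z-z')\|\le\alpha\|z-z'\|\quad\text{for all } z,z'\text{ supported in }\mathcal A.$$

The property persists when $s$ decreases or $\alpha$ increases. The diagonal entries may have either sign and may be arbitrarily large. We use only that $\mathbf D_{\mathcal A}$ commutes with restrictions and that $\|\mathbf D_{\mathcal A}z\|\ge\|z\|$.

## 4 Theoretical Guarantees

### 4.1 Existence of the iterates

For completeness, we recall the fixed-point argument of Dupé and Anthoine, which shows that Steps 3 and 5 are well-defined.

**Proposition 2.** *If $\mathbf T$ has the RDP of order $s$ with constant $\alpha<1$, then exactly one vector solves on each set $\mathcal A$ of at most $s$ indices.*

*Proof.* Such vectors are the fixed points of $F(z)=z-\mathbf D_{\mathcal A}^{-1}\mathbf T(z)_{|\mathcal A}$ on $\operatorname{span}\{e_i:i\in\mathcal A\}$. This map is a contraction, since
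$$F(z)-F(z')=-\mathbf D_{\mathcal A}^{-1}\big(\mathbf T(z)-\mathbf T(z')-\mathbf D_{\mathcal A}(z-z')\big)_{|\mathcal A}$$
has norm at most $\alpha\|z-z'\|$. □

### 4.2 Error bounds

**Theorem 3.** *Let $x^\star$ be $k$-sparse and $\rho>0$. If $\rho\mathbf T$ has the RDP of order $3k$ with constant $1/6$, then the iterates of GSP satisfy*
$$\|x^N-x^\star\|\le2^{-N}\|x^0-x^\star\|+6\rho\,\|\mathbf T(x^\star)_{|2k}\|.$$

The polynomial $t^3+t^2+7t-1$ is increasing and is positive at $1/6$, so $\alpha^S<1/6$. Theorem 3 therefore contains the original statement (1).

**Theorem 4.** *Let $x^\star$ be $k$-sparse and $\rho>0$. If $\rho\mathbf T$ has the RDP of order $4k$ with constant $1/6$, then the iterates of GCoSaMP satisfy*
$$\|x^N-x^\star\|\le2^{-N}\|x^0-x^\star\|+6\rho\,\|\mathbf T(x^\star)_{|3k}\|.$$

This contains Theorem 12 of Dupé and Anthoine (2017), which has the threshold $2/\sqrt3-1<1/6$ and the constant $12$.

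The orders can be lowered to those used to define the iterates.

**Proposition 5.** *Theorem 3 holds with order $2k$ instead of $3k$, and Theorem 4 holds with order $3k$ instead of $4k$.*

## 5 Proof

This section proves Theorem 3. The changes needed for Theorem 4 and Proposition 5 are given in Appendix A.

### 5.1 A Single Pillar

**Lemma 6.** *Let $u,v\in\mathcal H$ with $u$ $k$-sparse. If $\operatorname{supp}(v_{|k})\subseteq\mathcal A$ for some choice of $v_{|k}$, then $\|u_{|\mathcal A^c}\|\le2\|u-v\|$.*

*Proof.* $\|u_{|\mathcal A^c}\|\le\|u-v_{|k}\|\le\|u-v\|+\|v-v_{|k}\|\le2\|u-v\|$. □

### 5.2 Proof of Theorem 3 (error bound on GSP)

Scaling $\mathbf T$ does not change the iterates, so we take $\rho=1$. Fix an iteration $x\to b\to x^+$ and set
$$\varepsilon=\|\mathbf T(x^\star)_{|2k}\|,\qquad M=\max_{z\in\{x,\,b,\,x^+\}}\|z-x^\star\|,\qquad \delta=\frac M6+\varepsilon.\tag{3}$$
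The set $\Omega=\mathcal S\cup\operatorname{supp}(x^\star)$ has at most $3k$ elements and supports $x$, $b$, $x^+$ and $x^\star$. With $\mathbf D=\mathbf D_\Omega$, the RDP and the triangle inequality give
$$\big\|\big(\mathbf T(z)-\mathbf D(z-x^\star)\big)_{|\mathcal A}\big\|\le\delta\quad\text{for } z\in\{x,b,x^+\}\text{ and }\operatorname{card}(\mathcal A)\le2k.\tag{4}$$

**Analysis of the steps.** Let $\mathcal U=\Omega\setminus\operatorname{supp}(x)$. This set lies in $\mathcal G\cup\operatorname{supp}(x^\star)$, so it has at most $2k$ elements, as do $\mathcal S$ and $\mathcal T$. Now $\mathbf T(x^+)$ vanishes on $\mathcal T$, $\mathbf T(b)$ vanishes on $\mathcal S$, and $x$ vanishes on $\mathcal U$. On these three sets, Eq. (4) yields
$$\|x^+-x^\star_{|\mathcal T}\|\le\delta,\qquad\|b-x^\star_{|\mathcal S}\|\le\delta,\qquad\|\mathbf T(x)_{|\mathcal U}+\mathbf Dx^\star_{|\mathcal U}\|\le\delta.\tag{5}$$
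By Eq. (2), $\mathcal G\subseteq\mathcal U$, so $\mathcal G$ also carries $k$ largest entries of $\mathbf T(x)_{|\mathcal U}$. We may thus apply Lemma 6 with $(u,v,\mathcal A)$ equal to $(x^\star_{|\mathcal S},\,b,\,\mathcal T)$ and to $(-\mathbf Dx^\star_{|\mathcal U},\,\mathbf T(x)_{|\mathcal U},\,\mathcal S)$. Since $\mathcal U\setminus\mathcal S=\operatorname{supp}(x^\star)\setminus\mathcal S$, we get
$$\|x^\star_{|\mathcal S\setminus\mathcal T}\|\le2\delta,\qquad\|x^\star_{|\mathcal S^c}\|\le\|\mathbf Dx^\star_{|\mathcal S^c}\|\le2\delta.\tag{6}$$

**Recursion.** By Pythagoras' theorem,
$$\begin{aligned}
\|b-x^\star\|^2&=\|b-x^\star_{|\mathcal S}\|^2+\|x^\star_{|\mathcal S^c}\|^2\le(1+4)\,\delta^2,\\
\|x^+-x^\star\|^2&=\|x^+-x^\star_{|\mathcal T}\|^2+\|x^\star_{|\mathcal S\setminus\mathcal T}\|^2+\|x^\star_{|\mathcal S^c}\|^2\le(1+4+4)\,\delta^2.
\end{aligned}$$
Both errors are thus at most $3\delta=M/2+3\varepsilon$. If the maximum $M$ is attained at $b$ or $x^+$, this forces $M\le6\varepsilon$. Otherwise $M=\|x-x^\star\|$. In either case,
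$$\|x^+-x^\star\|\le\max\Big\{6\varepsilon,\ \tfrac12\|x-x^\star\|+3\varepsilon\Big\}.\tag{7}$$

**Error bound.** The inequality $\|x^N-x^\star\|\le2^{-N}\|x^0-x^\star\|+6\varepsilon$ holds for $N=0$, and Eq. (7) carries it from $N$ to $N+1$. □

**Remark 7.** The bounds (5) and (6) are all multiples of the same $\delta$, so the estimate for one step is never substituted into the next. In the original proof, those substitutions produce the rate $2\alpha(1+\alpha)/(1-\alpha)^3$, and hence the cubic. The separate comparison of selected and missed coordinates (Lemma 17 there, Lemma 6 in Song et al., 2013) is also gone, since one inequality handles both Step 1 and Step 4.

## 6 Example of Least Squares

The same proof applies to the classical Subspace Pursuit. Let $y=\mathbf\Phi x^\star+w$ with $x^\star$ $k$-sparse, and let $\mathbf T(z)=\mathbf\Phi^*(\mathbf\Phi z-y)$. Assume the restricted isometry condition
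$$\tfrac56\|h\|^2\le\|\mathbf\Phi h\|^2\le\tfrac76\|h\|^2\quad\text{for all $3k$-sparse } h.$$
The principal submatrix of $\mathbf\Phi^*\mathbf\Phi-\mathbf I$ indexed by $\Omega$ then has norm at most $1/6$. So Eq. (4) holds with $\mathbf D=\mathbf I$ whenever $\mathcal A\subseteq\Omega$, which is the only case we used. Hence
$$\|x^N-x^\star\|\le2^{-N}\|x^\star\|+6\,\|(\mathbf\Phi^*w)_{|2k}\|.$$

## 7 Conclusion

An iteration of GSP or GCoSaMP makes three orthogonal errors: on the coordinates it keeps, on those it discards, and on those it never selects. They are at most $\delta$, $2\delta$ and $2\delta$ for one common $\delta$, and the error bounds follow. We chose the threshold $1/6$ for simplicity and do not claim that it is optimal.

## A Other error bounds

As before, we take $\rho=1$.

*Proof of Theorem 4.* Follow Section 5.2 with $\varepsilon=\|\mathbf T(x^\star)_{|3k}\|$. Now $\Omega$ has at most $4k$ elements, and Eq. (4) holds for sets of at most $3k$ elements, which include $\mathcal S$ and $\mathcal U$. Only two points need a new justification.

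First, $x^+-x^\star_{|\mathcal T}=(b-x^\star_{|\mathcal S})_{|\mathcal T}$, so the first inequality in (5) follows from the second.

Second, $\mathcal G$ still carries $k$ largest entries of $\mathbf T(x)_{|\mathcal U}$. This is clear if $\mathbf T(x)$ is supported in $\mathcal G$. Otherwise $\mathcal G$ indexes $2k$ largest entries of $\mathbf T(x)$, and at least $k$ of these indices lie outside $\operatorname{supp}(x)$, hence in $\mathcal U$. □

*Proof of Proposition 5.* Each inequality in (5) uses Eq. (4) at a single point $z$, so the diagonal operator may depend on $z$. For $z=x$ and $z=x^+$, take the one attached to $\operatorname{supp}(z)\cup\operatorname{supp}(x^\star)$, a set of at most $2k$ indices.

For $z=b$, let $\mathbf D$ agree with $\mathbf D_{\mathcal S}$ on $\mathcal S$ and with $\mathbf D_{\operatorname{supp}(x^\star)}$ elsewhere. Apply the RDP to the pair $(b,x^\star_{|\mathcal S})$ on $\mathcal S$, and to the pair $(x^\star_{|\mathcal S},x^\star)$ on $\operatorname{supp}(x^\star)$. Adding the two inequalities gives
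$$\|\mathbf T(b)-\mathbf T(x^\star)-\mathbf D(b-x^\star)\|\le\frac L6,\qquad\text{where } L=\|b-x^\star_{|\mathcal S}\|+\|x^\star_{|\mathcal S^c}\|.$$
All these sets have at most $2k$ elements for GSP, and at most $3k$ for GCoSaMP.

Replace $\|b-x^\star\|$ by $L$ in the definition of $M$. Then (4), (5) and (6) hold as before. They give $L\le\delta+2\delta=3\delta$ and $\|x^+-x^\star\|\le3\delta$, so Eq. (7) follows in the same way. □

## B Remarks on the original constants

Both remarks refer to the version of Dupé and Anthoine's paper dated January 10, 2017.

**The constant 12.** The proof of their Theorem 11 ends with the factor $2(\alpha^2-2\alpha+5)/(1-\alpha)^3$ at $\alpha=\alpha^S$. This is about $14.9$, so that computation does not reach the stated constant $12$. Theorem 3 shows that the statement is nevertheless true.

**The other two algorithms.** Their Theorems 13 and 14 concern Generalized Hard Thresholding Pursuit and Generalized Iterative Hard Thresholding, under the assumption $\mathbf D=\mathbf I$. We do not reprove them. Theorem 14 already has a proof of a few lines. Theorem 13 asserts the rate $1/2$ for $\alpha\le7-2\sqrt{11}$, and this threshold needs correcting.

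Indeed, take $\mathcal H=\mathbb R^3$, $k=2$, step size $1$, $x^\star=(12,7,0)$, $w=(0,-3.5,3.6)$ and
$$\mathbf T(z)=z-x^\star+\tfrac1{193}\langle x^\star,z-x^\star\rangle\,w.$$
Then $\mathbf T(x^\star)=0$, and the hypothesis holds with $\alpha=\|w\|/\sqrt{193}<0.362<7-2\sqrt{11}$. Since $-\mathbf T(0)=(12,3.5,3.6)$, the first iterate is supported in $\{1,3\}$. Thus $\|x^1-x^\star\|\ge7>\frac12\sqrt{193}=\frac12\|x^0-x^\star\|$.
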